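# Uniform Consistency of the Cauchy-Transformation Kernel Density Estimator under Strong Mixing: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Horng (2013) asserts that the Cauchy-transformation kernel density estimator is strongly consistent, uniformly on the real line. This is false. With the estimated Jacobian defined by the chain rule, a nonnegative kernel with $K(0)>0$, and a sample without ties, the estimator is at least $K(0)^2/(\pi h^2)$ at the smallest observation. We give an elementary proof of a corrected theorem, in which the ordinary kernel estimator is used in the tails. We keep Horng's conditions on the kernel and assume a bounded density with uniformly continuous second derivative. If $\alpha(n)=O(n^{-3})$, $h\to0$ and $nh^2\to\infty$, the uniform error is almost surely $O(h^2+n^{-1/2}h^{-1})$. Under Horng's weaker mixing condition, the same bound holds if $h\to0$ and $h^{12}\log n\to\infty$.

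**Keywords:** kernel density estimator, Cauchy transformation, ranks, strong mixing, convergence rate, counterexample.

## 1 Introduction

Let $X_1,X_2,\dots$ have a common law $P$, with distribution function $F$ and density $f$. Their strong mixing coefficients are
$$\alpha(n)=\sup_k\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:A\in\sigma(X_t:t\le k),\ B\in\sigma(X_t:t\ge k+n)\},$$
and we put $\alpha(0)=1$. Write $P_n$ and $F_n$ for the empirical measure and distribution function. The ordinary kernel estimator with bandwidth $h=h(n)$ is
$$\hat f_n(x)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{x-X_j}h\Big).\tag{1.1}$$
Its uniform convergence was studied by Nadaraya [8], Schuster [11] and Stute [12] for independent data, and by Cai and Roussas [2] and Hansen [5], among others, for mixing data.

Ruppert and Cline [10] transform the data by an estimate of $F$ before smoothing. Horng [6] follows this idea with a Cauchy target. Put
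$$G(u)=\tan\pi(u-\tfrac12),\qquad q(t)=\frac1{\pi(1+t^2)},\qquad \hat T=G(F_n),$$
so that $q(G(u))=\pi^{-1}\sin^2\pi u$. The estimator of [6] is
$$\hat f_T(x)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{\hat T(x)-\hat T(X_j)}h\Big)\hat T^{(1)}(x).\tag{1.2}$$
We consider it where $0<F_n(x)<1$, with the convention $K(\pm\infty)=0$.

Since $\hat T$ is a step function, a literal derivative would make (1.2) vanish almost everywhere. We therefore use the chain rule with $\hat f_n$ in place of $F_n'$, as in formula (1.2) of [6]. This gives $\hat T^{(1)}=\hat f_n/q(\hat T)$; other readings are covered by Theorem 2.1(b). Thus
$$\hat f_T=R_n\hat f_n,\qquad R_n(x)=\frac1{nh\,q(\hat T(x))}\sum_{j=1}^nK\Big(\frac{\hat T(x)-\hat T(X_j)}h\Big).\tag{1.3}$$

Theorems 2.1 and 2.2 of [6] assert, under (A1)–(A3) below and $h\to0$, $nh\to\infty$, that almost surely
$$\sup_x|\hat f_T(x)-f(x)|\to0,\tag{1.4}$$
and, when $f''$ is uniformly continuous, that
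$$\sup_x|\hat f_T(x)-f(x)|=O\Big(h^2+\frac{\sqrt{\log\log n}}{\sqrt n\,h}\Big).\tag{1.5}$$
**Both assertions are false, even for independent data, so neither has a proof at its stated strength.** We disprove them and then prove corrected statements.

The corrected proof is short because $R_n$ depends only on ranks. It is a Riemann sum, and it can be estimated without probability and without comparing $\hat T$ with $G(F)$. The ordinary estimator is then handled by moment bounds. These replace the law of the iterated logarithm that [6] takes from [2].

The individual tools are classical. Lemma 3.1 is a local form of the integration by parts in [8, 11], and its application to Riemann sums is Koksma's argument. Controlling a kernel estimator through the empirical measure of short intervals is the approach of [12]. Lemma 3.3 combines a standard fourth-moment computation with the Rademacher–Menshov dyadic decomposition; see [1, 9] for both. The closest precedents for our tail counterexample are Geenens [3], who observed that the probit-transformation estimator can explode at the boundary, and Giné, Koltchinskii and Zinn [4], who bound weighted uniform errors from below by the contribution of one observation.

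Section 2 states the results, Section 3 proves them, and Section 4 concludes.

## 2 Uniform Consistency

The assumptions of [6], in the form we use, are as follows.

**(A1)** The sequence $(X_j)$ is strongly mixing, and its common density $f$ is bounded and twice differentiable.

**(A2)** The kernel $K$ is symmetric and of bounded variation, $\int K=1$, and $u^kK(u)$ is bounded for every integer $k\ge0$.

**(A3)** $\sum_{n\ge3}n^{-1}(\log n)(\log\log n)^{1+\gamma}\alpha(n)<\infty$ for some $\gamma>0$.

We begin with the failure of (1.4) and (1.5). Let $X_{(1)}=\min_{j\le n}X_j$.

**Theorem 2.1.** *Assume (A2), $K\ge0$ and $K(0)>0$.*

*(a) For every $h>0$ and every sample of $n\ge2$ distinct values,*
$$\hat f_T(X_{(1)})\ge\frac{K(0)^2}{\pi h^2}.$$
*Hence, for independent data with a bounded density, the uniform error tends to infinity almost surely whenever $h\to0$.*

*(b) Let the data be independent and standard logistic, let $K$ vanish outside $[-1,1]$, and let $h\to0$. In (1.2), replace $\hat T$ by $G(\Phi)$ and $\hat T^{(1)}$ by $g/q(G(\Phi))$, where $(\Phi,g)$ is one of*
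$$(F,f),\qquad(F_n,f),\qquad(\hat F,\hat f_n),\qquad\text{with }\hat F(x)=\int_{-\infty}^x\hat f_n.$$
*Then the value of the estimator at $X_{(1)}$ tends to infinity in probability.*

**Remark 1.** The first and third pairs in (b) give the ideal estimator of [6] and the smoothed estimator of its Remark 2. The argument in [6] breaks at its inequality (3.5). The quantity $\nu$ there is treated as a constant, but it contains the factor $T^{(1)}(x)=f(x)/q(G(F(x)))$, which is unbounded for the logistic law.

Removing the tails does not by itself repair the theorem.

**Theorem 2.2.** *Assume (A2), $K\ge0$ and $K(0)>0$. For each $a>1$ there is a stationary sequence with standard logistic marginal and $\alpha(n)=O(n^{1-a})$ such that, if $h=n^{-\beta}$ with $1-1/a<\beta<1$, then*
$$\limsup_{n\to\infty}\ \sup_{0\le x\le1}\hat f_T(x)=\infty\quad\text{almost surely.}$$

All these sequences satisfy (A1) and (A3). Taking $a$ close to $1$ shows that, under (A3) alone, no bandwidth $n^{-\beta}$ with $0<\beta<1$ guarantees consistency. Taking $a$ large shows that no polynomial mixing rate makes $nh\to\infty$ sufficient. We therefore assume one of the following.

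**(B1)** $\alpha(n)=O(n^{-3})$, $h\to0$ and $nh^2\to\infty$.

**(B2)** (A3) holds, $h\to0$ and $h^{12}\log n\to\infty$.

Let $\tau_n$ be the largest jump of $F_n$. It equals $1/n$ when there are no ties, but ties are possible under (A1). Define
$$r_n=h^2+\frac1{\sqrt n\,h},\qquad S_n=\Big\{x:\sin^2\pi F_n(x)\ge\frac{\tau_n}{hr_n}\Big\},\qquad
f_n^*=\begin{cases}\hat f_T&\text{on }S_n,\\ \hat f_n&\text{elsewhere.}\end{cases}$$
The set $S_n$ is computed from the data. Without ties, it contains every $x$ with $n^{-1/4}\le F_n(x)\le1-n^{-1/4}$.

**Theorem 2.3.** *Assume (A1), (A2), and either (B1) or (B2). Almost surely:*

*(a) for each $\eta>0$, the set $S_n$ contains $\{\eta\le F\le1-\eta\}$ for all large $n$;*

*(b) $f_n^*\to f$ uniformly on compact sets, and uniformly on $\mathbb R$ if $f$ is uniformly continuous.*

*In particular, $\hat f_T\to f$ uniformly on compact subsets of $\{0<F<1\}$.*

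**Theorem 2.4.** *Under the assumptions of Theorem 2.3, suppose that $f''$ is uniformly continuous. Then, almost surely,*
$$\sup_{x\in\mathbb R}|f_n^*(x)-f(x)|=O\Big(h^2+\frac1{\sqrt n\,h}\Big).\tag{2.1}$$
*In particular, the unmodified estimator $\hat f_T$ obeys this bound uniformly on $S_n$.*

**Remark 2.** Condition (B1) asks for no more than is needed by the argument of [6]. Lemma 3.2 of that paper assumes stationarity and $\alpha(n)=O(n^{-\delta})$ with $\delta>3$, and the right side of (1.5) tends to zero only if $nh^2\to\infty$. Theorem 2.4 does not need stationarity, and (2.1) has no iterated logarithm. For $\hat f_n$ itself, sharper rates are known under further conditions that include bounds on joint densities [5].

As in [6], there is an application to the hazard function $H=f/(1-F)$. Put $H_n^*=f_n^*/(1-F_n)$.

**Corollary 2.5.** *Fix $\eta>0$. Under the assumptions of Theorem 2.3, with $f$ uniformly continuous, $H_n^*\to H$ uniformly on $\{F\le1-\eta\}$ almost surely. Under those of Theorem 2.4, the uniform error on this set is almost surely $O(r_n)$.*

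## 3 Proofs

We use three lemmas, of which the first two are deterministic. The letter $C$ denotes constants that do not depend on $n$, $h$ or $x$. Intervals may be of any type, including single points, and $|I|$ is the length of $I$. We assume (A2) throughout and take $h\le1$ in the lemmas.

**Lemma 3.1.** *Let $\mu$ be a finite signed measure with $|\mu(I)|\le\varepsilon$ for every interval of length at most $h$. Then*
$$\sup_x\Big|\int K\Big(\frac{x-y}h\Big)\mu(dy)\Big|\le C\varepsilon.$$

**Proof.** Let $V_k$ be the variation of $K$ on $[k,k+1]$. On $[k,k+1)$, write $K-K(k)$ as the difference of two nonnegative nondecreasing functions whose suprema add up to at most $V_k$. Each function is the integral of the indicators of its upper level sets, and these sets are intervals. So the part of the integral where $(x-y)/h\in[k,k+1)$ is at most $(|K(k)|+V_k)\varepsilon$ in absolute value. By (A2), $\sum_{k\in\mathbb Z}(|K(k)|+V_k)<\infty$. ∎

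**Lemma 3.2.** *For every sample and every $x$ with $0<F_n(x)<1$,*
$$|R_n(x)-1|\le C\Big(h^2+\frac{\tau_n}{h\sin^2\pi F_n(x)}\Big).$$

**Proof.** For $u\in[0,1]$, the proportion of indices $j$ with $F_n(X_j)\le u$ is the largest value of $F_n$ not exceeding $u$. It therefore lies in $[u-\tau_n,u]$. Since $G$ is the Cauchy quantile function, the empirical measure of the $\hat T(X_j)$ differs from the Cauchy law by at most $\tau_n$ on every bounded interval. With $t=\hat T(x)$, Lemma 3.1 gives
$$\Big|q(t)R_n(x)-\int K(u)q(t-hu)\,du\Big|\le\frac{C\tau_n}h.$$
Now $|q''|\le2q$ and $q(t+s)\le2(1+s^2)q(t)$. Taylor's formula and the symmetry of $K$ yield
$$\Big|\int K(u)q(t-hu)\,du-q(t)\Big|\le2h^2q(t)\int u^2(1+u^2)|K(u)|\,du.$$
Add the two bounds and divide by $q(t)=\pi^{-1}\sin^2\pi F_n(x)$. ∎

The only fact about mixing that we need is Ibragimov's inequality [7]: if $|\xi|,|\zeta|\le1$ are measurable with respect to $\sigma(X_t:t\le k)$ and $\sigma(X_t:t\ge k+d)$ respectively, then
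$$|\operatorname{Cov}(\xi,\zeta)|\le4\alpha(d).\tag{3.1}$$

**Lemma 3.3.** *Assume (A1) and either (B1) or (B2). Almost surely,*
$$D_n:=\sup_{|I|\le h}|P_n(I)-P(I)|=o(hr_n),\qquad\Delta_n:=\sup_x|F_n(x)-F(x)|=o(r_n).$$

**Proof.** *Case (B1).* We show that, almost surely and uniformly over all intervals $I$,
$$|P_n(I)-P(I)|\le o(1)\,\big(n^{-1/2}+n^{-1/3}P(I)\big).\tag{3.2}$$
This suffices, because $P(I)\le\|f\|_\infty|I|$ and $r_n\ge n^{-1/3}$. The latter follows by comparing $h$ with $n^{-1/6}$.

Almost surely, no $F(X_j)$ is one of the countably many levels at which $F$ is flat. Then $X_j\in I$ if and only if $F(X_j)\in F(I)$, an interval of length $P(I)$. In proving (3.2), we may therefore take the $X_j$ uniform on $(0,1]$.

For an interval $I\subset(0,1]$ of length $p$ and a block $B$ of $m$ consecutive indices, put
$$Y_j=1_I(X_j)-p,\qquad W(B,I)=\sum_{j\in B}Y_j.$$
Given $i\le j\le k\le l$, apply (3.1) at the largest of the three gaps, say $d$. This gives
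$$|\mathbb EY_iY_jY_kY_l|\le4\alpha(d)+|\mathbb EY_iY_j|\,|\mathbb EY_kY_l|.$$
At most $3m(d+1)^2$ such quadruples in $B$ have largest gap $d$. Also $|\mathbb EY_iY_j|\le\min\{2p,4\alpha(j-i)\}$, and $\sum_d\min\{2p,4\alpha(d)\}\le Cp^{2/3}$. Hence
$$\mathbb EW(B,I)^4\le C\big(m\log2m+m^2p^{4/3}\big).\tag{3.3}$$

Let $N=64^\ell$ with $\ell\ge1$. Let $M_\ell$ be the maximum of $|W(B,I)|$ over dyadic blocks $B\subset\{1,\dots,N\}$ and half-open dyadic intervals $I$ with $2^{-4\ell}\le|I|\le2^{-\ell}$. There are $O(\ell^2)$ shapes $(m,p)$, and $N/(mp)$ pairs $(B,I)$ of each shape. Summing (3.3) over all pairs gives
$$\mathbb EM_\ell^4\le C\ell^2\max_{m,p}\big(N\ell/p+Nmp^{1/3}\big)\le C\ell^2N^22^{-\ell/3}.$$
Thus $\sum_\ell\mathbb E(\ell^2M_\ell/\sqrt N)^4<\infty$, and so $\ell^2M_\ell=o(\sqrt N)$ almost surely.

Let $N/64<n\le N$. The set $\{1,\dots,n\}$ splits into at most $6\ell+1$ dyadic blocks. A half-open interval $I$ with endpoints in $2^{-4\ell}\mathbb Z$ splits into at most $2^\ell|I|+6\ell$ of our dyadic intervals, using at most two of each length below $2^{-\ell}$. An arbitrary interval lies between two such grid intervals, the inner one possibly empty, whose lengths differ from its own by at most $2N^{-2/3}$. Therefore, for every $I$,
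$$|W(\{1,\dots,n\},I)|\le C\ell^2M_\ell\,(1+N^{1/6}|I|)+2N^{1/3}.$$
Dividing by $n$ proves (3.2).

*Case (B2).* Put $k=\lceil\ell^{1/4}\rceil$. Consider the $k-1$ quantiles $x_i$ with $F(x_i)=i/k$, $0<i<k$, and the sample sizes $n_s=2^\ell+\lfloor s2^\ell/k\rfloor$, $0\le s\le k$. By (3.1) and Chebyshev's inequality,
$$\mathbb P\Big(\max_{i,s}|F_{n_s}(x_i)-i/k|>1/k\Big)\le C\ell\,2^{-\ell}\sum_{d<2^{\ell+1}}\alpha(d).$$
The sum over $\ell$ is at most $C+C\sum_{d\ge2}\alpha(d)(\log d)/d$, which is finite by (A3). Moreover, $|F_n-F_{n_s}|\le1/k+2^{-\ell}$ for $n_s\le n\le n_{s+1}$. The Borel–Cantelli lemma and monotonicity in $x$ now give $\Delta_n=O((\log n)^{-1/4})=o(h^3)$. Finally, $D_n\le2\Delta_n$ and $h^3\le hr_n$. ∎

**Proof of Theorems 2.3 and 2.4.** Under either (B1) or (B2), $r_n\to0$. Work on the event of probability one given by Lemma 3.3. Since $\tau_n\le D_n=o(hr_n)$ and $\Delta_n\to0$, Theorem 2.3(a) follows.

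Let $b_n(x)=\big|\int K(u)\{f(x-hu)-f(x)\}\,du\big|$. Lemma 3.1, applied to $P_n-P$, gives
$$|\hat f_n(x)-f(x)|\le b_n(x)+CD_n/h=b_n(x)+o(r_n)$$
uniformly in $x$. By Lemma 3.2 and the definition of $S_n$, we have $|R_n-1|\le Cr_n$ on $S_n$. Since $f$ is bounded, it follows that for all large $n$ and every real $x$,
$$|f_n^*(x)-f(x)|\le C\big(b_n(x)+r_n\big).\tag{3.4}$$

As $f$ is bounded and continuous, $b_n\to0$ uniformly on compact sets. The convergence is uniform on $\mathbb R$ when $f$ is uniformly continuous. This proves Theorem 2.3(b).

If $f''$ is uniformly continuous, then it is bounded, because $f(x+1)-2f(x)+f(x-1)=f''(\xi)$ for some $\xi$ within distance $1$ of $x$. Taylor's formula gives $b_n\le Ch^2$, and (3.4) proves Theorem 2.4. ∎

**Proof of Corollary 2.5.** We have
$$H_n^*-H=\frac{f_n^*-f+H\,(F_n-F)}{1-F_n}.$$
On $\{F\le1-\eta\}$, the function $H$ is bounded and eventually $1-F_n\ge\eta/2$. Apply Theorems 2.3 and 2.4 together with $\Delta_n=o(r_n)$. ∎

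**Proof of Theorem 2.1.** Suppose that $x$ occurs $m\ge1$ times in the sample and that $F_n(x)<1$. Keeping only those $m$ terms in each of the sums (1.1) and (1.3), we obtain
$$\hat f_T(x)\ge\pi\Big(\frac{mK(0)}{nh\sin\pi F_n(x)}\Big)^2.\tag{3.5}$$
For (a), take $x=X_{(1)}$ and $m=1$, and use $\sin(\pi/n)\le\pi/n$.

For (b), keeping one term shows that the estimator at $x=X_{(1)}$ is at least
$$\frac{K(0)}{\pi h}\cdot\frac{ng(x)}{(n\Phi(x))^2}.$$
It suffices to check that $1/(ng(x))$ and $n\Phi(x)$ are bounded in probability.

The variable $nF(X_{(1)})$ converges in law to a standard exponential variable, and $f=F(1-F)$. Also $nF_n(X_{(1)})=1$ and $n\hat f_n(X_{(1)})\ge K(0)/h$. This leaves only $\Phi=\hat F$. For $h\le1$,
$$n\hat F(X_{(1)})\le\#\{j:X_j\le X_{(1)}+1\}.$$
Since $F(y+1)\le eF(y)$, on the event $nF(X_{(1)})\le M$ this count is at most $\#\{j:F(X_j)\le eM/n\}$, whose mean is at most $eM$. So it too is bounded in probability. ∎

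**Proof of Theorem 2.2.** We use a discrete variant of the dead-leaves model, with heavy-tailed lengths. Take independent variables $L_i,Z_i$, $i\in\mathbb Z$, where $Z_i$ is standard logistic and $L_i$ is integer valued with $\mathbb P(L_i\ge k)=k^{-a}$ for $k\ge1$. Say that $i$ *covers* $t$ if $i\le t<i+L_i$. Each $t$ covers itself, and almost surely only finitely many indices cover it. Put $X_t=Z_i$ for the least such $i$. This sequence is stationary and ergodic, with logistic marginal.

Discarding the indices $i\le0$ makes $(X_t)_{t\ge n}$ independent of $(X_t)_{t\le0}$. It changes $(X_t)_{t\ge n}$ only if some $i\le0$ covers $n$. Hence
$$\alpha(n)\le2\sum_{k>n}k^{-a}=O(n^{1-a}).$$

Let $A_i$ be the event that no $j<i$ covers $i$. Its probability is $\prod_{k\ge2}(1-k^{-a})>0$, so the ergodic theorem gives $\sum_{i\ge1}1_{A_i}/i=\infty$ almost surely. Put $m_i=\lceil i^{1/a}\rceil\le i$ and
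$$E_i=A_i\cap\{L_i\ge m_i,\ 0\le Z_i\le1\}.$$
Given the variables with index below $i$, the event $E_i$ has probability at least $c\,1_{A_i}/i$ for a constant $c>0$.

Lévy's conditional Borel–Cantelli lemma [13] states that adapted events occur infinitely often almost surely on the set where their conditional probabilities, given the past, have infinite sum. Thus infinitely many $E_i$ occur. On $E_i$, the value $Z_i\in[0,1]$ appears at least $m_i$ times among the first $n=2i$ observations. Since $F_n(1)<1$ eventually, (3.5) gives, along these $n$ and for a constant $c'>0$,
$$\sup_{0\le x\le1}\hat f_T(x)\ge c'\,n^{2(1/a-1+\beta)}\to\infty.\qquad∎$$

## 4 Conclusions

The uniform consistency and rate theorems of [6] fail as stated. The estimator diverges in the tails, and the stated mixing and bandwidth conditions are insufficient even on a compact interval.

Under (A1), (A2) and either (B1) or (B2), with $f''$ uniformly continuous, the claimed rate holds without its iterated logarithm on the expanding sets $S_n$. It holds on the whole line once the ordinary estimator is used outside $S_n$. We do not claim that the exponents in (B1) and (B2) are optimal.
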